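# A Short Analysis of a Composite Passive Algorithm for Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Mharmah and Calvin determined the upper and lower limits of the normalized mean error of a composite passive algorithm for minimizing Brownian motion on the unit interval. We give a short, self-contained proof in which an exact formula for the mean error replaces the decomposition of the path at its minimum.

**Key words:** Brownian motion, First passage times, Global optimization, Passive algorithms

## 1. Introduction

This paper concerns the mean error made when the minimum of a Brownian path on $[0,1]$ is estimated by the smallest of $n$ observed values. An algorithm is passive if its observation sites do not depend on the values seen. It is composite if the sites used for $n$ observations are kept when one more is allowed. Equal spacing, for instance, is passive but not composite.

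Ritter [12] showed that $n^{-1/2}$ is the best order of mean error for passive algorithms. The constant for equal spacing was found by Calvin [6] and by Asmussen, Glynn and Pitman [3]. The Beta(2/3, 2/3) distribution is asymptotically optimal both for drawing independent sites [1] and, through its quantiles, for placing deterministic ones [7]. Al-Mharmah and Calvin [2] obtained a composite algorithm by visiting the dyadic quantiles of this distribution in turn. Their main theorem [2, Theorem 4.2] evaluates the lower and upper limits of $\sqrt n$ times its mean error, which are about $0.5457$ and $0.5705$.

Their proof, the only one known to us, first finds the limiting distribution of the error. It uses the joint law of the minimum, its location and the endpoint, the splitting of the path into two Bessel bridges, and a functional limit theorem at the minimum. The passage to expectations then needs uniform integrability of the normalized errors, for which the reader is referred to a similar calculation in [3].

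We prove the same theorem without these results. The error is the measure of the set of levels that the path reaches and the observations miss. Stopping the path when it first reaches such a level gives an exact formula for the mean error, in terms of the probability that Brownian motion is positive at finitely many given times. One two-sided inequality supplies both the limit of this probability and a uniform bound, and dominated convergence does the rest. The method deals only with means. It recovers the subsequence limits of the mean error in [2, (14)], but it neither uses nor proves the convergence in distribution in [2, (13)].

Several ingredients have precedents. Bisewski, Crommelin and Mandjes [4, Lemma 1] condition on a first passage time to bound the chance that a non-uniform grid misses a fixed level. Overshoots underlie the continuity correction of Broadie, Glasserman and Kou [5], and Dieker and Lagos [10] point out that for equal spacing the limiting overshoot and the limiting error have the same mean. Our Theorem 3.2 is a Gaussian counterpart of results of Denisov, Sakhanenko and Wachtel for a fixed sequence of increments [8] and for arrays of bounded increments [9]. Those authors also use optional stopping and positive correlation. The contribution here is to integrate over the level, and to obtain the sharp estimate by applying those two tools to the sign of the path at a slightly later time.

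Section 2 fixes the notation. Section 3 proves the exact formula and the probability estimate, and Section 4 analyzes the algorithm. The appendix contains the dominated convergence argument and the evaluation of the constant.

## 2. Notation and terminology

Let $X$ be a standard Brownian motion on $[0,\infty)$, and let $M=\min_{0\le t\le1}X(t)$. The error of an algorithm with sites $t_1,t_2,\dots$ is

$$\Delta_n=\min_{1\le i\le n}X(t_i)-M .$$

A *grid* is a finite set $G\subset[0,1]$ containing $0$ and $1$. Its *cells* are the intervals $[a,b)$ between consecutive points. Put

$$\Delta(G)=\min_{s\in G}X(s)-M,\qquad q_G(t)=P\big(X(s-t)>0\text{ for all }s\in G\text{ with }s>t\big).$$

We write $Z$ for a standard normal variable and $\psi(x)=P(|Z|\le x)$ for $x\ge0$. Then $\psi(x)\le x$, and $\psi(x)/x\to\sqrt{2/\pi}$ as $x\downarrow0$. The arcsine density on $(0,1)$ is $\xi(t)=1/(\pi\sqrt{t(1-t)})$.

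For $0<u<1$, let $\sigma_u$ be the first of the times $u,u+1,u+2,\dots$ at which $X\le0$, and let $D_u=-X(\sigma_u)$ be the overshoot. Part (i) of Theorem 3.2 will show that $\sigma_u$ is almost surely finite.

Finally, set

$$c=\frac1{\sqrt{2\pi}}\lim_{n\to\infty}\Big(2\sqrt n-\sum_{j=1}^n j^{-1/2}\Big)=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826, \tag{1}$$

where the second equality is the standard formula for Riemann's zeta function at $1/2$. This is the number denoted by $E(W)$ in [2] (see Section 2 there). The variable $W$ plays no part below.

## 3. Probabilities and level crossings

We first express the mean error of a grid through $q_G$.

**THEOREM 3.1.** *For every grid $G$,*

$$E\,\Delta(G)=\int_0^1\frac{q_G(t)}{\sqrt{2\pi t}}\,dt. \tag{2}$$

*Proof.* Since $0\in G$, the error $\Delta(G)$ is the Lebesgue measure of the set of $y>0$ with

$$M\le-y<\min_{s\in G}X(s).$$

Let $T_y$ be the first time that $X$ reaches $-y$. The displayed event says that $T_y\le1$ and that $X(s)>-y$ for all $s\in G$ with $s\ge T_y$. The time $T_y$ has density $f(t,y)=y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$, so by the strong Markov property the event has probability $\int_0^1f(t,y)q_G(t)\,dt$. Integrate over $y$, using $\int_0^\infty f(t,y)\,dy=(2\pi t)^{-1/2}$. ∎

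The next result estimates probabilities of the form $q_G(t)$.

**THEOREM 3.2.** *Let $0=r_0<r_1<\dots<r_m=L$, where $m\ge1$ and $r_j-r_{j-1}\le K$ for all $j$. Let $p=P(X(r_1)>0,\dots,X(r_m)>0)$.*

(i) *We have $\sqrt L\,p\le2\sqrt K$.*

(ii) *Consider a sequence of such sets of times, with $K$ fixed and $m\to\infty$. If, for some $u\in(0,1)$, we have $r_j\to u+j-1$ for every fixed $j\ge1$, then*

$$\sqrt L\,p\to\sqrt{2/\pi}\;E D_u .$$

*Proof.* Let $A$ be the event that defines $p$. Off $A$, let $\sigma$ be the first of $r_1,\dots,r_m$ at which $X\le0$, and let $D=-X(\sigma)$. On $A$, put $\sigma=L$ and $D=0$.

If $Y$ is normal with mean $0$ and variance $v$, and $x\ge0$, then

$$E\big((Y-x)^2;\,Y\ge x\big)\le E\big(Y(Y-x);\,Y\ge x\big)=v\,P(Y\ge x),$$

by an integration by parts. Condition on the path up to $r_{j-1}$. On the event that $X(r_i)>0$ for $1\le i<j$, apply this bound with $x=X(r_{j-1})$ and $Y=X(r_{j-1})-X(r_j)$. Taking expectations and summing over $j$ gives

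$$E D^2\le K\,P(A^c)\le K. \tag{3}$$

Now fix $\varepsilon>0$ and let $L'=(1+\varepsilon)L$. The sign of $X(L')$ has mean zero. Given the path up to $\sigma$, its conditional mean is $\psi(X(L)/\sqrt{\varepsilon L})$ on $A$ and $-\psi(D/\sqrt{L'-\sigma})$ off $A$. Hence

$$I:=E\,\psi\Big(\frac{D}{\sqrt{L'-\sigma}}\Big)=E\Big(\psi\Big(\frac{X(L)}{\sqrt{\varepsilon L}}\Big);\,A\Big)\le p .$$

For a bound in the other direction, take $Z=X(L)/\sqrt L$. The bridge $X(r)-(r/L)X(L)$, $0\le r\le L$, is independent of $Z$, and raising $Z$ with the bridge fixed raises every $X(r_j)$, $j\ge1$. Thus $P(A\mid Z)=w(Z)$, where $w$ is nondecreasing and vanishes on $(-\infty,0]$. Two bounded nondecreasing functions of one random variable have nonnegative covariance (Chebyshev), so

$$I=\tfrac12E\big(\psi(|Z|/\sqrt\varepsilon)\,w(|Z|)\big)\ge E\,\psi(|Z|/\sqrt\varepsilon)\cdot\tfrac12E\,w(|Z|).$$

Since $\frac12E\,w(|Z|)=p$, we have proved

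$$\kappa(\varepsilon)\,p\le I\le p,\qquad\text{where }\kappa(\varepsilon)=E\,\psi(|Z|/\sqrt\varepsilon). \tag{4}$$

Note that $\kappa(\varepsilon)\to1$ as $\varepsilon\downarrow0$, and that $\kappa(1)=1/2$ because $\psi(|Z|)$ is uniform on $(0,1)$. Also, as $L'-\sigma\ge\varepsilon L$,

$$\sqrt L\,\psi\Big(\frac{D}{\sqrt{L'-\sigma}}\Big)\le\frac D{\sqrt\varepsilon}. \tag{5}$$

With $\varepsilon=1$, relations (3)–(5) give $\sqrt L\,p\le2\,ED\le2\sqrt K$, which is (i).

In the setting of (ii) we have $L\to\infty$. Applying (i) to the times $u,u+1,\dots,u+N$ and letting $N\to\infty$ shows that $\sigma_u<\infty$ almost surely. Almost surely, too, $X$ vanishes at none of $u,u+1,\dots$. By continuity of the path, $X(r_j)$ eventually has the sign of $X(u+j-1)$ for each of the finitely many $j\ge1$ with $u+j-1\le\sigma_u$. So $\sigma\to\sigma_u$ and $D\to D_u$ almost surely.

The left side of (5) therefore converges almost surely to $\sqrt{2/\pi}\,D_u/\sqrt{1+\varepsilon}$. It is bounded in mean square by (3) and (5), so its mean converges as well:

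$$\sqrt L\,I\to\sqrt{2/\pi}\;\frac{ED_u}{\sqrt{1+\varepsilon}}<\infty .$$

Insert this in (4) and let $\varepsilon\downarrow0$ to obtain (ii). ∎

## 4. Algorithm and error analysis

Let $\mathcal B=\mathcal B(2/3,2/3)$ be the value of the Beta function. The Beta(2/3, 2/3) density and distribution function are

$$h(t)=\mathcal B^{-1}[t(1-t)]^{-1/3},\qquad H(t)=\int_0^th(s)\,ds .$$

Write each $n\ge1$ as $n=2^k(1+\theta_n)$, with $k$ an integer and $0\le\theta_n<1$. The algorithm of [2] uses the sites $t_0=1$ and

$$t_n=H^{-1}\big(\theta_n+2^{-k-1}\big),\qquad n\ge1. \tag{6}$$

Thus $H(t_1),H(t_2),\dots$ is the sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. On the scale of $H$, the algorithm sweeps repeatedly from left to right, halving each cell, and $\theta_n$ measures the progress of the current sweep.

We shall need to know only the local spacing of these sites, because of the following result.

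**THEOREM 4.1.** *Let $G_n$ be grids, with $n$ running through an infinite set of positive integers. Let $\ell_n(t)$ be the length of the cell of $G_n$ that contains $t\in[0,1)$. Suppose that*

(a) *there is a constant $K$ with $n\ell_n(t)\le K$ for all $n$ and $t$;*

(b) *for almost every $t$ there is a number $g(t)>0$ such that $n\ell_n(s_n)\to g(t)$ whenever $s_n\to t$.*

*Then*

$$E\big(\sqrt n\,\Delta(G_n)\big)\to c\int_0^1\sqrt{g(t)}\,\xi(t)\,dt. \tag{7}$$

The appendix derives this from Theorems 3.1 and 3.2. The weight $\xi$ is easy to account for: its factor $t^{-1/2}$ comes from (2), and its factor $(1-t)^{-1/2}$ comes from the chance of remaining positive at the sites that follow $t$.

We can now prove the main theorem. Statements (9) and (10) are Theorem 4.2 of [2].

**THEOREM 4.2.** *Let $C=c\,\mathcal B^{3/2}/\pi$ and $\varphi(\theta)=\sqrt{1+\theta}\,\big(1-(1-2^{-1/2})\theta\big)$. For the algorithm (6),*

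$$E(\sqrt n\,\Delta_n)=C\varphi(\theta_n)+o(1)\qquad\text{as }n\to\infty. \tag{8}$$

*Consequently,*

$$\limsup_{n\to\infty}E(\sqrt n\,\Delta_n)=C\,\frac{4\sqrt2-2}{3\sqrt2}\sqrt{\frac{2\sqrt2-1}{3\sqrt2-3}}\approx0.5705 \tag{9}$$

*and*

$$\liminf_{n\to\infty}E(\sqrt n\,\Delta_n)=C\approx0.5457. \tag{10}$$

*The same holds if $X(0)$, $X(1)$ or both are counted among the observed values.*

*Proof.* Let $G_n=\{0,1,t_1,\dots,t_n\}$. We first check that the endpoints do not matter. If $s$ and $s'$ are the smallest and largest of $t_1,\dots,t_n$, then

$$0\le\Delta_n-\Delta(G_n)\le|X(s)|+|X(1)-X(s')| .$$

Since $s^{2/3}/\mathcal B\le H(s)\le2^{-k}$, we have $s=O(n^{-3/2})$, and in the same way $1-s'=O(n^{-3/2})$. The right side thus has mean $O(n^{-3/4})$, and we may work with $\Delta(G_n)$.

By compactness of $[0,1]$ and continuity of $\varphi$, it suffices to prove (8) along subsequences on which $\theta_n$ tends to some $\theta\in[0,1]$. The cells of $H(G_n)$ have length $2^{-k-1}$ to the left of $\theta_n+2^{-k}$, and length $2^{-k}$ to the right. By the mean value theorem, the length of a cell of $G_n$ is the length of its image divided by the value of $h$ at some point inside the cell. Now $n2^{-k}=1+\theta_n$, and $h$ is continuous on $(0,1)$ and bounded below by $h(1/2)>0$. So conditions (a) and (b) of Theorem 4.1 hold, with

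$$g(t)=\frac{1+\theta}{2h(t)}\quad\text{if }H(t)<\theta,\qquad g(t)=\frac{1+\theta}{h(t)}\quad\text{if }H(t)>\theta .$$

Because $\xi/\sqrt h=\mathcal B^{3/2}h/\pi$, the limit in (7) equals

$$C\sqrt{1+\theta}\,\Big(\frac\theta{\sqrt2}+1-\theta\Big)=C\varphi(\theta).$$

This proves (8).

Every point of $[0,1]$ is a limit point of $(\theta_n)$, so it remains to find the extreme values of $\varphi$ on $[0,1]$. We have

$$\varphi'(\theta)=(1-2^{-1/2})\,\frac{\sqrt2-3\theta}{2\sqrt{1+\theta}} .$$

The minimum is therefore $\varphi(0)=\varphi(1)=1$, and the maximum is

$$\varphi\Big(\frac{\sqrt2}3\Big)=\frac{4-\sqrt2}{3}\sqrt{\frac{3+\sqrt2}{3}}=\frac{4\sqrt2-2}{3\sqrt2}\sqrt{\frac{2\sqrt2-1}{3\sqrt2-3}} .$$

These values give (10) and (9). ∎

Since $H(t_n)-\theta_n\to0$, formula (8) also gives the limit $C\varphi(H(\tau))$ along any subsequence with $t_n\to\tau$, which is [2, (14)].

For sites drawn independently from a fixed distribution, the best limiting normalized mean error is $\mathcal B^{3/2}/(\pi\sqrt2)\approx0.6623$ by [1]. This exceeds (9). As concluded in [2], the deterministic composite algorithm therefore has a smaller mean error than the best such random algorithm for all large $n$.

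## Appendix

### PROOF OF THEOREM 4.1

For $t,u\in(0,1)$, let $[a,b)$ be the cell of $G_n$ that contains $t$, and put $t'=ua+(1-u)b$. If $t$ and $u$ are independent and uniform on $(0,1)$, then $t'$ is also uniform. Hence (2) can be written as

$$E\big(\sqrt n\,\Delta(G_n)\big)=\int_0^1\!\!\int_0^1\frac{\sqrt n\;q_{G_n}(t')}{\sqrt{2\pi t'}}\,du\,dt. \tag{11}$$

Let $b=s_1<\dots<s_m=1$ be the points of $G_n$ to the right of $t'$. By (a), Theorem 3.2(i) applies to the times $s_j-t'$ with gap bound $K/n$, and gives

$$\sqrt n\,q_{G_n}(t')\le2\sqrt{K/(1-t')} .$$

Moreover, $t'\ge(1-u)b\ge(1-u)t$ and $1-t'\ge u(1-a)\ge u(1-t)$. The integrand in (11) is therefore at most

$$\sqrt{\frac{K}{u(1-u)\,t(1-t)}},$$

which is integrable and does not depend on $n$.

Now fix $u$, and fix a point $t\in(0,1)$ at which (b) holds. By Brownian scaling, $q_{G_n}(t')$ is the probability $p$ of Theorem 3.2 for the times

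$$r_j=\frac{n(s_j-t')}{g(t)},\qquad L=\frac{n(1-t')}{g(t)} .$$

By (a), their gaps are at most $K/g(t)$, and we have $m\to\infty$, $t'\to t$, and $s_j\to t$ for each fixed $j$. By (b),

$$r_1=u\,\frac{n\ell_n(t)}{g(t)}\to u,\qquad r_{j+1}-r_j=\frac{n\ell_n(s_j)}{g(t)}\to1\quad(j\ge1).$$

Theorem 3.2(ii) now shows that the integrand in (11) tends to $\sqrt{g(t)}\,\xi(t)\,ED_u$. Dominated convergence yields (7) with $c$ replaced by

$$c_0=\int_0^1ED_u\,du .$$

The number $c_0$ does not depend on the grids, so we may compute it from $G_n=\{0,1/n,\dots,1\}$, for which $g=1$ and the limit is $c_0$. As in [3], this case follows from the formula for the mean maximum of a random walk, due to Kac [11]. We include its short proof, which is usually attributed to Dyson.

Let $S_j=-X(j/n)$ and $V_j=\max(S_0,\dots,S_j)$. If $S_j\le0$, then $V_j=V_{j-1}$. If $S_j>0$, then $V_j=S_1+\max_{1\le i\le j}(S_i-S_1)$. A cyclic shift of the first $j$ increments preserves their joint law and their sum $S_j$, and turns this last maximum into $V_{j-1}$. Therefore

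$$EV_j-EV_{j-1}=E(S_1;\,S_j>0)=\frac1j\,E(S_j;\,S_j>0)=\frac1{\sqrt{2\pi jn}} .$$

Since $\Delta(G_n)=-M-V_n$, and $E(-M)=\sqrt{2/\pi}$ by the reflection principle,

$$E\big(\sqrt n\,\Delta(G_n)\big)=\frac1{\sqrt{2\pi}}\Big(2\sqrt n-\sum_{j=1}^nj^{-1/2}\Big).$$

Comparison with (1) gives $c_0=c$. ∎
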